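# Forgetting, Separability and the Mixing Time of Temporal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a separable dynamic Bayesian network, the marginal distributions of the state variables can be propagated exactly without computing their joint distribution. Suppose these marginals show that every variable has forgotten the initial state. For how much longer can the system remember it in the correlations between variables? The answer is a logarithmic factor. If the initial state's total influence on each variable is at most one half after $\tau$ steps, then the joint distribution of all $n$ variables mixes in $O(\tau\log n)$ steps. The constant is absolute, and nothing is assumed about noise, monotonicity, reversibility or the network. Propagating marginals therefore estimates the mixing time of the whole system.

The logarithm is necessary, even when all marginals of any fixed order forget the initial state exactly. The bound survives small non-separable perturbations. Conditional separability, however, is not enough: it allows a system to remember forever what all its subsystems have forgotten.

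## 1 Introduction

A dynamic Bayesian network (DBN) describes a Markov chain on exponentially many states. One of its most useful properties is the speed with which it forgets its initial state. That speed determines how long a simulation must run before it samples the steady state, and forgetting is what keeps errors bounded in the monitoring algorithm of Boyen and Koller [BK98]. It is a property of the joint distribution, and for general succinctly described chains it is PSPACE-hard to estimate [BBM11].

Pfeffer [Pfe01] found a class of DBNs in which one can often avoid the joint distribution. A conditional distribution is *separable* if it is a mixture of distributions that each depend on one parent. In a DBN built from such distributions, the marginals of the variables at one time determine their marginals at the next. The same class was introduced by Asavathiratham as the *influence model* [Asa01, Asa06].

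Are the marginals also sufficient to tell when the system has forgotten? There is reason to doubt it. Variables that read the same parent become correlated, and their correlations can carry information that is absent from every marginal. I will construct separable models in which each variable is exactly independent of the state three steps earlier, while the joint state remembers a bit for as long as we like.

Those models are exponentially large in the length of their memory. The main result of this paper is that they have to be. In every separable DBN, the joint distribution forgets within an $O(\log n)$ factor of the time taken by the individual variables.

The proof follows each variable backward through the parents it happened to read. If these traces seldom meet, they are nearly independent, and forgetting by each one carries over to the collection. If they often meet, they merge, and fewer sources of information remain. The difficulty is to find one measure of progress that registers both effects. The sum of the square roots of a function's sensitivities to its arguments is such a measure.

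## 2 Marginal and Joint Forgetting

The state variables $X_1,\dots,X_n$ each take between $2$ and $b$ values. I write $\|\cdot\|$ for total variation distance, and $P(\cdot\mid x)$ for probabilities given $X^0=x$.

**Definition 2.1:** A DBN is *separable* if
$$P(X^t=y\mid X^{t-1}=x)=\prod_i\sum_j\gamma_{ij}P_{ij}(y_i\mid x_j),$$
where $\gamma_{ij}\ge0$, $\sum_j\gamma_{ij}=1$, and the $P_{ij}$ are conditional distributions. ∎

**Definition 2.2:** For a set $S$ of variables, let
$$d_S(t)=\max_{x,x'}\|P(X_S^t\mid x)-P(X_S^t\mid x')\|.$$
Write $d(t)$ when $S$ contains all the variables, and put $\mu(t)=\max_i d_{\{i\}}(t)$.

The *influence* $c_{ij}(t)$ is the maximum of $\|P(X_i^t\mid x)-P(X_i^t\mid x')\|$ over states $x,x'$ that differ only in variable $j$. The *total influence* is $\alpha(t)=\max_i\sum_jc_{ij}(t)$.

Let $T$, $\tau_1$ and $\tau$ be the first times at which $d$, $\mu$ and $\alpha$, respectively, are at most $1/2$. ∎

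Thus $T$ is the mixing time of the system, while $\tau_1$ and $\tau$ involve only single-variable marginals.

It helps to picture a run of the model as follows. Each *node* $(i,s)$ with $s\ge1$ independently draws an *instruction*. This consists of a parent $j$, chosen with probability $\gamma_{ij}$, and a random map $f$ such that $f(a)$ has distribution $P_{ij}(\cdot\mid a)$ for every $a$. The node sets $X_i^s=f(X_j^{s-1})$.

Following the instructions from $(i,t)$ back to time $0$ gives the *trace* of $(i,t)$. If the trace ends at the *root* $(e,0)$ and its maps compose to $g$, then $X_i^t=g(X_e^0)$. Hence
$$P(X_i^t=y\mid x)=\sum_j\Pr(e=j,\ g(x_j)=y).\tag{1}$$
Let $\theta_{ij}$ be the largest distance between the distributions of $g(a)$ and $g(a')$ conditional on $e=j$. Then (1) gives
$$c_{ij}(t)=\Pr(e=j)\,\theta_{ij}.\tag{2}$$

For a function $F$ of the state, let $G^tF(x)=E[F(X^t)\mid x]$ and $\operatorname{osc}F=\max F-\min F$. The *sensitivity* $\delta_jF$ is the largest change in $F$ obtainable by changing argument $j$ alone.

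**Lemma 2.3:** *In a separable DBN, $\alpha(t)\le1$, both $\alpha$ and $\mu$ are submultiplicative, and*
$$\mu(t)\le\alpha(t)\le\min(n,b/2)\,\mu(t).$$

**Proof:** The first claim follows from (2). If $F(x)=\sum_lf_l(x_l)$ is additive, then $\operatorname{osc}F=\sum_l\delta_lF$. Treating the terms separately gives
$$\delta_j(G^tF)\le\sum_l(\delta_lF)\,c_{lj}(t),\qquad \operatorname{osc}G^tF\le\mu(t)\operatorname{osc}F.$$
By (1), each function $P(X_i^s\in A\mid\cdot)$ is additive. Applying the inequalities to these functions gives $\alpha(s+t)\le\alpha(s)\alpha(t)$ and $\mu(s+t)\le\mu(s)\mu(t)$.

Changing the initial state one variable at a time shows that $\mu\le\alpha$. Since $c_{ij}\le\mu$, we have $\alpha\le n\mu$. Finally, by additivity,
$$\sum_jc_{ij}(t)\le\tfrac12\sum_y\sum_j\delta_jP(X_i^t=y\mid\cdot)=\tfrac12\sum_y\operatorname{osc}P(X_i^t=y\mid\cdot)\le\tfrac b2\,\mu(t).\qquad∎$$

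The main theorem is the following. It is proved in Section 3.

**Theorem 2.4:** *If a separable DBN has $\alpha(t)\le1-\eta$ for some $t\ge1$ and $\eta>0$, then for every set $S$ of variables and every integer $m\ge0$,*
$$d_S(mt)\le|S|\,(1-\eta/14)^m.$$

**Corollary 2.5:** *Let $\ell=\lceil\log_2\min(b,2n)\rceil$. Every separable DBN satisfies*
$$\tau/\ell\ \le\ \tau_1\ \le\ T\ \le\ \lceil28\ln 2n\rceil\,\tau .$$
*For binary variables, $\tau=\tau_1$.*

**Proof:** Lemma 2.3 gives $\alpha(\ell\tau_1)\le\min(n,b/2)2^{-\ell}\le1/2$, and it gives $\alpha=\mu$ when $b=2$. The middle inequality holds because $\mu\le d$. The last is Theorem 2.4 with $\eta=1/2$. ∎

### 2.1 Comparison to Other Mixing Criteria

The condition $\alpha(1)<1$ is the classical one of Dobrushin and Vasershtein [Dob70, Vas69]. It implies rapid mixing in any DBN, because the variables are independent given the previous state. They are not independent given the state $t$ steps earlier, and for general DBNs even $\alpha(2)=0$ does not imply mixing (Section 5.2). Multi-step criteria for lattice systems accordingly work with whole space-time volumes [MS91]. Theorem 2.4 shows that in separable models the single-variable condition can be used at any time scale. The resulting condition is necessary as well as sufficient.

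For the influence model, Asavathiratham, Roy, Lesieutre and Verghese [Asa01, ARLV01] derived closed equations for marginals of every order. They related these equations to the eigenvalues and recurrent classes of the joint chain. The mixing time bounds I know of concern special cases. Cox, Peres and Steif [CPS16] obtain sharp results for the noisy voter model, and Katselis, Beck and Srikant [KBS16] treat Bernoulli autoregressive processes. Both rely on noise that erases a variable's dependence on the past.

A separable model can also forget by *cancellation*, when different routes carry opposite effects. In the loop model of Section 4, every instruction copies or negates a sign. Two runs from opposite states that share their instructions remain opposite forever, and $\alpha(1)=1$. Nevertheless $\alpha(3)=0$, so Theorem 2.4 applies.

The closest result in form is Oliveira's [Oli13]: the symmetric exclusion process mixes within a logarithmic factor of a single random walk. His proof also distinguishes between walks that meet quickly and walks that do not. It then uses negative correlation and Morris's chameleon process, neither of which is used here. For exclusion, a single particle even determines the spectral gap [CLR10]. Section 4 shows that this stronger statement has no analogue for separable models.

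Backward traces are the standard tool for voter models [HL75], and the sum of sensitivities is the standard measure in Dobrushin's method. The new step is to take square roots and combine them with a choice between two ways of conditioning.

### 2.2 Estimating the Mixing Time

Let $H$ be the matrix with entry $\gamma_{ij}P_{ij}(y\mid a)$ in row $(j,a)$ and column $(i,y)$. This is the matrix that propagates marginals. The entries of $H^t$ are the terms of (1), so
$$c_{ij}(t)=\tfrac12\max_{a,a'}\sum_y\left|H^t_{(j,a),(i,y)}-H^t_{(j,a'),(i,y)}\right|.$$
By Lemma 2.3, $\alpha$ is nonincreasing. When $\tau$ is finite, repeated squaring and bisection therefore find it with $O(\log 2\tau)$ products of matrices of order at most $nb$. By Corollary 2.5, this determines $T$ within a factor $O(\ell\log 2n)$, even when $T$ is exponentially large.

## 3 From Marginals to the Joint Distribution

Define
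$$\Psi(F)=\sum_j\sqrt{\delta_jF}.$$
This quantity can grow when $G^t$ spreads a sensitivity over many variables. We avoid the growth by writing $G^tF$ as an average and applying $\Psi$ to the terms.

**Proposition 3.1:** *Suppose $\alpha(t)\le1-\eta$. For every $[0,1]$-valued function $F$ there is a random $[0,1]$-valued function $F'$, with finitely many possible realizations, such that*
$$EF'=G^tF\qquad\text{and}\qquad E\Psi(F')\le(1-\eta/14)\Psi(F).$$

**Proof of Theorem 2.4:** Let $F$ be the indicator of an event depending only on $S$, so that $\Psi(F)\le|S|$. Apply the proposition to $F$, then to each realization of $F'$, and so on. After $m$ rounds we have a random function $F_m$ with $EF_m=G^{mt}F$ and $E\Psi(F_m)\le|S|(1-\eta/14)^m$. All sensitivities of $F_m$ are at most $1$, so
$$\operatorname{osc}G^{mt}F\le E\operatorname{osc}F_m\le E\sum_j\delta_jF_m\le E\Psi(F_m).$$
Maximizing over the event proves the theorem. ∎

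The rest of this section proves the proposition. We may assume that $F$ is not constant. Put $w_i=\delta_iF$, and number the variables so that $w_1\ge\dots\ge w_k>0$ and the remaining $w_i$ vanish. Then $F$ depends only on the first $k$ variables.

### 3.1 Free and Actual Traces

Draw traces $\omega_1,\dots,\omega_k$ from $(1,t),\dots,(k,t)$, each with its own independent instructions. Call these the *free traces*. Two free traces *meet* if they visit a common node, possibly at time $0$. They may separate again afterward.

Give each visited node an *owner* among its visitors, and let the node use its owner's instruction. I will need two ownership rules. The *priority rule* picks the visitor of least index. The *random rule* picks a uniformly random visitor, independently at each node. The *actual trace* of $l$ starts at $(l,t)$ and follows the instructions in use. It never leaves the visited nodes.

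Under either rule, the actual traces have the same joint distribution as the traces in a run of the DBN. To see this, generate everything backward in time. The owners at time $s$ are chosen without looking at the instructions at time $s$. Given everything generated so far, the instructions used at distinct nodes at time $s$ are therefore independent and have the correct distributions.

The priority rule is in force unless stated otherwise. Let $B_l$ be the event that $\omega_l$ meets some $\omega_i$ with $i<l$. Let $o(l)$ be the owner of the root of the actual trace of $l$.

The owner's index never increases along an actual trace, since each step leads to a node that the current owner visits. Off $B_l$, the actual trace of $l$ is $\omega_l$ and $o(l)=l$. On $B_l$, we have $o(l)<l$. The weighted frequency of meetings is
$$p=\frac1{\Psi(F)}\sum_l\sqrt{w_l}\,\Pr(B_l).$$

### 3.2 Frequent Meetings

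Two free traces can meet at a node that no actual trace reaches. Still, meetings force a proportional number of mergers on average.

**Lemma 3.2:** *For each $s\le k$, the expected number of distinct roots of the actual traces of $1,\dots,s$ is at most $s-\frac12\sum_{l\le s}\Pr(B_l)$.*

**Proof:** This expectation is determined by the DBN, so we may compute it using only $\omega_1,\dots,\omega_s$ and the random rule. Fix these free traces, and charge each root of an actual trace to its owner. Each index $l$ is charged at most once, for the root of $\omega_l$.

Suppose $\omega_l$ meets another free trace, and let $z$ be its shared node closest to time $0$. I claim that $l$ is charged only if it owns $z$. This is immediate if $z$ is at time $0$. Otherwise, the part of $\omega_l$ beyond $z$ is visited by no other free trace. An actual trace can enter that part only by using the instruction of $\omega_l$ at $z$, which proves the claim.

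Since $z$ has at least two visitors, $l$ is charged with probability at most $1/2$. Averaging over the free traces gives the result. ∎

**Lemma 3.3:** *There is a random $[0,1]$-valued function $F_A$ with $EF_A=G^tF$ and $E\Psi(F_A)\le(1-p/4)\Psi(F)$.*

**Proof:** Fix all the instructions, and let $F_A(x)$ be the value of $F$ at time $t$ when the initial state is $x$. Then $EF_A=G^tF$. Moreover, $\delta_jF_A$ is at most the sum of the $w_l$ over actual traces with root $(j,0)$.

Call $l$ a *follower* if its actual trace has the same root as that of a smaller index. For $W\ge w$ we have $\sqrt{W+w}\le\sqrt W+\frac12\sqrt w$. Adding the weights at each root in order of index gives
$$\Psi(F_A)\le\Psi(F)-\tfrac12\sum_l\sqrt{w_l}\,\mathbf 1[l\text{ is a follower}].$$
The number of followers among $1,\dots,s$ is $s$ minus the number of their distinct roots. By Lemma 3.2, for every $s$,
$$\sum_{l\le s}\Pr(l\text{ is a follower})\ge\tfrac12\sum_{l\le s}\Pr(B_l).$$
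Multiply by $\sqrt{w_s}-\sqrt{w_{s+1}}\ge0$, with $w_{k+1}=0$, and sum over $s$. This gives $\sum_l\sqrt{w_l}\Pr(l\text{ is a follower})\ge p\Psi(F)/2$. ∎

### 3.3 Rare Meetings

Fixing all the instructions destroys cancellation. When meetings are rare, we fix only the roots of the free traces.

**Lemma 3.4:** *There is a random $[0,1]$-valued function $F_B$ with $EF_B=G^tF$ and $E\Psi(F_B)\le\sqrt{\alpha(t)+3p}\;\Psi(F)$.*

**Proof:** Let $\omega_i$ have root $(e_i,0)$ and composite map $g_i$, and write $\mathbf e=(e_1,\dots,e_k)$. Give each free trace a private input $a_i$ from the domain of $X_{e_i}$. Let $Y_l(a)$ be the result of feeding $a_{o(l)}$ through the actual trace of $l$. Define
$$\tilde F(a)=E[F(Y(a))\mid\mathbf e],\qquad F_B(x)=\tilde F(x_{e_1},\dots,x_{e_k}).$$
Then $EF_B=G^tF$. Put $v_i=\delta_i\tilde F$. Since $\delta_jF_B\le\sum_{i:e_i=j}v_i$, we have $\Psi(F_B)\le\sum_i\sqrt{v_i}$.

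Let $M_i=\sum_{l>i:\,o(l)=i}w_l$ be the weight of the other traces that read $a_i$. The main step is to show that
$$v_i\le w_i\theta_{ie_i}+E\left[2M_i+w_i\mathbf 1_{B_i}\mid\mathbf e\right].\tag{3}$$

Fix $\mathbf e$, and fix inputs $a,a'$ that differ only in coordinate $i$. Delete $\omega_i$ and apply the priority rule to the remaining free traces. This produces outputs for all $l\ne i$ that depend on neither $\omega_i$ nor $a_i$. Let $\phi(y)$ be the value of $F$ at these outputs, with $y$ in position $i$. Then $\operatorname{osc}\phi\le w_i$. Compare
$$\Delta=F(Y(a))-F(Y(a'))\qquad\text{with}\qquad\hat\Delta=\phi(g_i(a_i))-\phi(g_i(a_i')).$$
Given $\mathbf e$, the map $g_i$ is independent of $\phi$, and its distribution is conditioned only on $e_i$. Therefore $|E[\hat\Delta\mid\mathbf e]|\le w_i\theta_{ie_i}$. There are two cases for the error $\Delta-\hat\Delta$.

Off $B_i$, index $i$ owns every node of $\omega_i$, so $Y_i(a)=g_i(a_i)$. Any other actual trace that touches $\omega_i$ follows it to the end, and its weight is counted in $M_i$. Any actual trace that avoids $\omega_i$ is unchanged by the deletion. Hence $|F(Y(a))-\phi(g_i(a_i))|\le M_i$. The same holds for $a'$, so $|\Delta-\hat\Delta|\le2M_i$.

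On $B_i$, we have $o(i)<i$, so only the traces counted in $M_i$ read $a_i$. Thus $|\Delta|\le M_i$, while $|\hat\Delta|\le w_i$. Together the two cases prove (3).

An index $l$ contributes to at most one $M_i$. It does so only on $B_l$, and then $w_i\ge w_l$. Consequently
$$\sum_i\frac{M_i}{\sqrt{w_i}}\le\sum_l\sqrt{w_l}\,\mathbf 1_{B_l}.$$
Also $E\theta_{ie_i}\le\alpha(t)$ by (2). Dividing (3) by $\sqrt{w_i}$, summing and taking expectations gives $\sum_iEv_i/\sqrt{w_i}\le(\alpha(t)+3p)\Psi(F)$. By Cauchy–Schwarz,
$$E\sum_i\sqrt{v_i}\le\Big(\sum_i\sqrt{w_i}\Big)^{1/2}\Big(\sum_i\frac{Ev_i}{\sqrt{w_i}}\Big)^{1/2}\le\sqrt{\alpha(t)+3p}\;\Psi(F).\qquad∎$$

**Proof of Proposition 3.1:** If $p\ge2\eta/7$, take $F'=F_A$. Otherwise take $F'=F_B$, for which the factor is at most $\sqrt{1-\eta/7}\le1-\eta/14$. ∎

The proposition concerns a single block of $t$ steps. Theorem 2.4 therefore also holds when the conditional distributions vary with time, provided that each successive block has total influence at most $1-\eta$.

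## 4 Memory in Correlations

One might hope to remove the logarithm by waiting until the marginals have forgotten more thoroughly, or by examining pairs and triples of variables. Neither helps. The examples are built from a gadget that transmits only a parity. All variables in this section take values $\pm1$.

Fix $r\ge2$, and write $\chi(x)=x_1\cdots x_r$. Let $\mathcal E$ be the group of the $2^{r-1}$ sign vectors $\sigma$ with $\chi(\sigma)=1$. The *parity gadget* has $r$ inputs $x_j$, a middle variable $U_\sigma$ for each $\sigma\in\mathcal E$, and $r$ outputs $Y_l$. In the first step, each $U_\sigma$ picks $j$ uniformly and takes the value $\sigma_jx_j$. In the second, each output copies a uniformly chosen middle variable. All choices are independent, so both steps are separable.

**Lemma 4.1:** *The joint distribution of any $r-1$ outputs does not depend on $x$. However, $E[\chi(Y)\mid x]=\lambda_0+\lambda\chi(x)$ for constants $\lambda_0$ and $\lambda\ne0$.*

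**Proof:** Given $x$, the $U_\sigma$ are independent with means $u_\sigma=\frac1r\sum_j\sigma_jx_j$. Multiplying $x$ coordinatewise by an element of $\mathcal E$ permutes these means, which leaves the output distribution unchanged. Every moment $E[\prod_{l\in A}Y_l\mid x]$ is therefore an affine function of $\chi(x)$.

Condition on the middle variables chosen by the outputs in $A$. The moment becomes the product of the $u_\sigma$ over those $\sigma$ chosen an odd number of times. It has degree at most $|A|$ in $x$. For $|A|<r$ the coefficient of $\chi$ is thus zero, which proves the first claim.

For $|A|=r$, only distinct choices contribute to that coefficient. By symmetry among the outputs,
$$\lambda=\frac{r!}{r^r|\mathcal E|^r}\sum_{\sigma^1,\dots,\sigma^r\text{ distinct}}\ \prod_{l=1}^r\sigma^l_l .$$
To evaluate the sum, take any partition of $\{1,\dots,r\}$ into $s$ blocks, and let $\psi_l$ be the product of the coordinates in block $l$. I claim that
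$$\sum_{\sigma^1,\dots,\sigma^s\text{ distinct}}\ \prod_{l=1}^s\psi_l(\sigma^l)=(-1)^{s-1}(s-1)!\,|\mathcal E|.$$
For $s=1$ this holds because $\chi=1$ on $\mathcal E$. For $s\ge2$, the function $\psi_s$ sums to zero over $\mathcal E$. Summing over $\sigma^s$ therefore replaces $\psi_s(\sigma^s)$ by $-\sum_{l<s}\psi_s(\sigma^l)$. Each of these $s-1$ terms merges two blocks, and the claim follows by induction. Taking $s=r$ shows that $\lambda\ne0$. ∎

**Theorem 4.2:** *For every $k\ge1$ there are constants $C_k$ and $\rho_k>0$ with the following property. For all integers $L,h\ge1$, there are two binary separable DBNs, each having $d_S(3L)=0$ for every set $S$ of at most $k$ variables, such that:*

*(a) the first has at most $LC_k^h$ variables and $T>2hL$;*

*(b) the second has at most $LC_k$ variables and $d(2mL)\ge\rho_k^m$ for all $m$.*

**Proof:** Take $r=k+1$, and begin with $L=1$.

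For (b), make a loop by identifying the outputs of one gadget with its inputs. By Lemma 4.1, the expected parity of these $r$ variables at time $2m$ is a constant plus $\lambda^m$ times their initial parity. Hence $d(2m)\ge|\lambda|^m$.

For (a), choose an integer $D$ with $D\lambda^2\ge10$. Place a group of $r$ variables at each vertex of a $D$-ary tree of depth $h$. Connect each group to each of its children by a separate gadget, and redraw the top group uniformly at every step. There are at most $2(r+2^{r-1})D^h$ variables.

Let $\Sigma_s$ be the sum of the parities of the groups at depth $s$, taken at time $2s$. Given the history through time $2s$, the sum $\Sigma_{s+1}$ has mean $D^{s+1}\lambda_0+D\lambda\Sigma_s$ and variance at most $D^{s+1}$. After subtracting constants that do not depend on the initial state, $\Sigma_s/(D\lambda)^s$ becomes a martingale $Z_s$. Here $Z_0$ is the initial parity of the top group, and
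$$E(Z_h-Z_0)^2\le\sum_{s\ge1}(D\lambda^2)^{-s}\le1/9.$$
This is the second moment argument of Kesten and Stigum [KS66]. By Chebyshev's inequality, the sign of $Z_h$ recovers $Z_0$ with probability at least $8/9$. Thus $d(2h)\ge7/9$, and $T>2h$.

In either model, take a set $S$ of at most $k$ variables. Fix the time-3 instructions of the middle variables in $S$. Then $X_S^3$ is a function of at most $k$ values at times 2 and 3, each a gadget output or a fresh random sign. The runs of the gadgets that produce these outputs have their inputs at times 0 and 1. Given those inputs the runs are independent, and at most $r-1$ outputs of each are used. Lemma 4.1 gives $d_S(3)=0$.

For general $L$, replace every variable by a shift register of $L$ cells. The first cell applies the original rule to the last cells of the registers, and each other cell copies its predecessor. This model is separable. In $L$ steps it advances $L$ independent copies of the original model by one step each, so all three conclusions carry over. ∎

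In (a) we have $\tau\le3L$, so for fixed $k$ the ratio $T/\tau$ is $\Omega(\log(n/L))$. The upper bound on $T$ in Corollary 2.5 is therefore tight up to a constant factor.

In (b), all marginals of order $k$ converge in finite time, while the joint distribution contracts by no better than $\rho_k^{1/2L}$ per step in the long run. Marginals of a fixed order thus need not exhibit the asymptotic convergence rate of the system. It is the length of their transient that bounds the mixing time.

## 5 Weaker Forms of Separability

### 5.1 Near-Separability

Real models are seldom exactly separable. Pfeffer [Pfe06] proposed describing them as mixtures of a separable conditional distribution and an arbitrary one. The mixing bound extends to such mixtures, with a tolerance that does not depend on $n$.

**Theorem 5.1:** *Take a separable DBN with $\alpha(t)\le1/2$. Replace each conditional distribution $P_i$ by $(1-\varepsilon)P_i+\varepsilon R_i$, where $R_i$ is any conditional distribution with at most $K$ parents in the previous time slice, $K\ge2$. If $\varepsilon Kt\le1/100$, the new DBN satisfies $d_S(mt)\le|S|(0.98)^m$ for all $S$ and $m$.*

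**Proof:** It suffices to prove Proposition 3.1 with the factor $0.98$.

With probability $\varepsilon$, an instruction now lists exactly $K$ parents, repeated if necessary, together with a random map of their values. A trace consists of all the ancestors reached through these instructions. The construction of Section 3.1 still gives actual traces the correct joint distribution, and owner indices still never increase along a path. Define $B_l$ and $p$ as before.

Let $N_l$ and $N_l^*$ count the paths to time $0$, with multiplicity, in the free and actual traces of $l$. Both are at least $1$, and both have mean
$$(1+\varepsilon(K-1))^t=1+\kappa,\qquad\kappa\le0.0101 .$$
Call $\omega_l$ *simple* if $N_l=1$. Conditional on being simple, it is distributed as a trace of the original model. Moreover, $\Pr(N_l>1)\le\kappa$ and $E[N_l\mathbf 1_{N_l>1}]\le2\kappa$.

*Frequent meetings.* In the proof of Lemma 3.2, index $l$ is now charged at most $N_l$ times. If $\omega_l$ is simple and meets another free trace, it is still charged with probability at most $1/2$. Let $\nu_l$ count the roots of the actual trace of $l$ that are not roots for any smaller index. Then
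$$\sum_{l\le s}E\nu_l\le\sum_{l\le s}\left(1+\kappa-\tfrac12(\Pr(B_l)-\kappa)\right).$$
Adding weights at each root as in Lemma 3.3 gives $\Psi(F_A)\le\frac12\sum_l\sqrt{w_l}(N_l^*+\nu_l)$. The same summation over $s$ then yields
$$E\Psi(F_A)\le\left(1+\tfrac54\kappa-\tfrac14p\right)\Psi(F).\tag{4}$$

*Rare meetings.* Condition on the root set of each free trace and on whether it is simple. Give $\omega_i$ a private input $a_{ij}$ for each of its roots $(j,0)$, and let each time-0 node use its owner's input. Define $\tilde F$ by conditional expectation as before, and obtain $F_B$ by setting $a_{ij}=x_j$. Let $v_{ij}$ be the sensitivity of $\tilde F$ to $a_{ij}$. Let $M_{ij}$ be the total weight of the indices $l>i$ whose actual traces read $a_{ij}$.

If $\omega_i$ is simple, (3) holds for its one input with the same proof. Otherwise, $v_{ij}$ is at most $w_i$ plus the conditional expectation of $M_{ij}$. We also have
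$$\sum_{i,j}\frac{M_{ij}}{\sqrt{w_i}}\le\sum_l\sqrt{w_l}\,N_l^*\mathbf 1_{B_l},\qquad E[N_l^*\mathbf 1_{B_l}]\le\Pr(B_l)+\kappa .$$
Combining these bounds,
$$E\sum_{i,j}\frac{v_{ij}}{\sqrt{w_i}}\le\left(\tfrac12+p+2\kappa+2(p+\kappa)\right)\Psi(F).$$
The sum of $\sqrt{w_i}$ over all private inputs $a_{ij}$ has mean at most $(1+\kappa)\Psi(F)$. Cauchy–Schwarz gives
$$E\Psi(F_B)\le\sqrt{(1+\kappa)\left(\tfrac12+3p+4\kappa\right)}\;\Psi(F).\tag{5}$$
The factor in (4) is below $0.98$ when $p\ge0.135$, and the factor in (5) is below $0.98$ otherwise. ∎

### 5.2 Conditional Separability

In [Pfe01], exact propagation of marginals extends to self-sufficient families of overlapping subsystems, through conditional separability. Theorem 2.4 does not extend with it.

Let $W^t$ be a fresh uniform sign at each step, and let $X_i^t=W^{t-1}X_i^{t-1}$ for $i=1,2$. Each of the subsystems $\{W,X_1\}$ and $\{W,X_2\}$ depends only on its own previous state. They form a self-sufficient family operating in Pfeffer's top-down mode. After two steps each subsystem is uniformly distributed, whatever the initial state, so $\alpha(2)=0$. Yet $X_1X_2$ never changes, and $T=\infty$.

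Here two traces share randomness without merging. In a separable model, traces that use the same instruction stay together from then on, and Lemma 3.3 turns this into progress.

## 6 Conclusions and Open Questions

Separability was introduced so that marginals could predict marginals. I have shown that they also control the convergence of the entire joint distribution. For variables with a bounded number of values, the mixing time lies between the single-variable mixing time and $O(\log n)$ times that quantity, and the logarithm cannot be removed. A separable system can hide information in its correlations, but keeping a bit readable for $m$ marginal forgetting times takes exponentially many variables in $m$.

One gap remains. The bound $T=O(\tau\log n)$ does not depend on the domain sizes, but passing from $\tau$ to $\tau_1$ costs the factor $\ell=O(\log\min(b,2n))$. I do not know whether $T=O(\tau_1\log n)$ holds for arbitrary domains.

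It would also be useful to know what replaces the theorem for hierarchical models. The example of Section 5.2 shows that subsystem marginals are not enough. Is there another efficiently computable quantity that bounds the mixing time of a natural class of self-sufficient hierarchies?
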